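\documentclass[11pt]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newtheorem{observation}{Observation}
\def\qed{\hfill\rule{2mm}{2mm}}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\ALG}{\mathit{ALG}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\good}{\mathcal E}
\def\watch{\textsc{Persistence}}

\begin{document}

\title{Persisting without Advice: The Optimal Competitive Ratio for Random Streams in a Buffer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the \watch\ problem of Georgiou, Karakostas, Kranakis and Krizanc, $n$ items with nonnegative values pass through a buffer, and at each step a processor sees and collects the value in one location. For two locations, and for streams that are random permutations or uniformly iid valued, they proved that a processor which is told the median has asymptotic competitive ratio at least $2/3$. We show that the optimal ratio in both models is $4/5$. More generally, for every fixed number $k\geq2$ of locations it is
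$\rho_k=1/\bigl(1+(k-1)k^{-k/(k-1)}\bigr)$,
provided that the processor may follow an item and may jump back to the entrance.
No advice about the values is needed to attain this ratio. We give a deterministic comparison-based algorithm that stores two values and a constant number of counters, does not know $n$, and has ratio at least $\rho_k-O(k^3\log n/n)$ on every exchangeable stream with finite mean. The matching upper bound holds even for randomized algorithms that have unbounded memory and know the input distribution. For two locations we also determine the optimal asymptotic ratio on $c$-dense streams, which is $(2-c)^2/(4+2c-11c^2)$.
\end{abstract}

\section{Introduction}

Consider a camera that travels on a short rail above a conveyor belt. Every picture of a part is worth an amount that depends on the part. The camera can wait at the start of the rail and photograph each part once. It can also ride along with a valuable part and photograph it repeatedly, in which case the parts arriving in the meantime pass unseen. How much of the value available in hindsight can the camera secure, and what must it be told in advance?

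Georgiou, Karakostas, Kranakis and Krizanc~\cite{GKKK} introduced this data stream problem under the name \watch. In their model the rail is a buffer with two locations, and the camera is a processor with room for a constant number of variables. They studied the algorithm {\em Threshold}, which follows an item through the buffer when its value reaches a fixed number $T$. Their main theorem concerns random permutations and uniform iid streams: if $T$ is the median of the values, then Threshold asymptotically earns at least $2/3$ of the offline optimum. They asked for better algorithms, for upper bounds, for an analysis of larger buffers, and for algorithms that know nothing about the values beforehand. This paper answers these four questions, the third for processors that can return to the entrance in one step.

{\bf Related Work: }
As far as we know, the bounds of~\cite{GKKK} are the best published ones for \watch. The closest model is the mortal multi-armed bandit of Chakrabarti, Kumar, Radlinski and Upfal~\cite{CKRU}. They show that if arms have a limited number of pulls, and deterministic rewards drawn from a known distribution, then a threshold policy has the best long-run reward among online policies. The payoff formula~\eqref{eq:phi} below is essentially theirs, and for two locations it also appears in~\cite{GKKK}. Our Lemma~\ref{lem:online} is a variant of their upper bound that also covers random permutations. Our concern is the comparison with the {\em offline} optimum.

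Such comparisons are known as prophet inequalities. Abels, Pitschmann and Schmand~\cite{APS}, and subsequently Perez-Salazar and Verdugo~\cite{PV}, study a gambler who commits to an iid value for several steps and misses the intervening arrivals. Values never expire there, so the prophet collects a running maximum, whereas here the prophet is confined to a sliding window. We borrow two standard devices from this literature, both of which appear in~\cite{APS}: comparing the two players quantile by quantile, and building hard instances from three values, one of which is rare and huge.

In the classical iid stopping problem, not knowing the distribution lowers the optimal ratio from about $0.745$ to $1/e$, see Correa, D\"utting, Fischer and Schewior~\cite{CDFS}. For \watch\ we find no such gap. Our algorithm has to estimate quantiles of a random-order stream in small space, a task studied by Guha and McGregor~\cite{GM} and by McGregor and Valiant~\cite{MV}. We use only a crude form of their approach of testing a stored candidate against later items, and we analyze it directly.

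\subsection{Overview of the Results \& Organization}

Section~\ref{sec:prelim} defines the model for a buffer of $k$ locations and states our results. Section~\ref{sec:threshold} shows that Threshold has ratio $\rho_k$ when it is given the right quantile (Theorem~\ref{thm:threshold}). For $k=2$ this is the upper quartile, and the ratio is $4/5$.

Section~\ref{sec:quota} removes the advice (Theorem~\ref{thm:main}). The difficulty is that almost all of the value may sit in a single item, about which a sample says nothing. Our algorithm therefore controls how often it follows items. It learns two rough thresholds, one on each side of the ideal quantile, and uses counters to keep the frequency of following at the ideal rate. The inequality behind Theorem~\ref{thm:threshold} has slack near that quantile, and the slack absorbs the inaccuracy of the thresholds.

Section~\ref{sec:upper} proves that no online algorithm beats $\rho_k$ (Theorem~\ref{thm:upper}). Section~\ref{sec:dense} finds, for $k=2$, the optimal ratio on the $c$-dense streams of~\cite{GKKK} (Theorem~\ref{thm:dense}). Two elementary inequalities are proved in the Appendix.

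\section{Preliminaries}\label{sec:prelim}

\subsection{Model \& Notation}

The buffer has locations $L_0,\ldots,L_{k-1}$, where $k\geq2$, and the stream has $n\geq k$ items with values $v_1,\ldots,v_n\geq0$. At time $t=1,\ldots,n$, location $L_j$ holds item $t-j$. If $t\leq j$ it is empty and worth $0$. The processor starts at $L_0$. At each time it occupies one location, sees only the value there, and adds that value to its payoff. An online processor chooses its next location from what it has seen so far. An offline processor knows the whole stream.

Throughout, we assume that two kinds of move are permitted:
\begin{enumerate}
\item from $L_j$ to $L_{j+1}$, which keeps the processor on the same item;
\item from any location, including $L_0$, to $L_0$.
\end{enumerate}
Any set of further moves may be permitted as well, the same set online and offline. Our results hold for every such choice. They thus cover the original model of~\cite{GKKK} ($k=2$, all moves permitted), the single jump model proposed there for larger buffers, and unrestricted movement.

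The stream is random, and its values have finite mean. It is an {\em iid stream} if the $v_i$ are independent with a common distribution, and a {\em random permutation} if it is a uniformly random ordering of a fixed multiset. Both kinds are {\em exchangeable}, meaning that their law is invariant under reordering. We write $\ALG$ and $\OPT$ for the expected payoffs of an online algorithm and of the best offline algorithm. The competitive ratio is the worst case of $\ALG/\OPT$. Asymptotic statements are for fixed $k$ and $n\to\infty$.

For an exchangeable stream put
\[
X=v_1,\qquad S(z)=\Pr[X\geq z],\qquad \omega=\E\max\{v_1,\ldots,v_k\},
\]
\[
g(x)=1-(1-x)^k,\qquad G=\int g(S(z))\,dz .
\]
All integrals are over $z\in(0,\infty)$. The two constants of the paper are
\[
p=p_k=k^{-k/(k-1)},\qquad \rho=\rho_k=\frac1{1+(k-1)p}.
\]
Since $k\leq 2^{k-1}$, we have $1/2\leq kp<1$.

Our only external tool is Hoeffding's inequality~\cite[Theorems 2 and 4]{Hoe}. Let $Z$ be the sum of $\ell$ variables with values in an interval of length $\Lambda$, which are either iid or sampled without replacement from a finite population. Then, for $\xi>0$,
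\begin{equation}\label{eq:hoeffding}
\Pr\bigl[|Z-\E Z|\geq \xi\bigr]\leq 2\exp\bigl(-2\xi^2/(\ell\Lambda^2)\bigr).
\end{equation}

\subsection{Offline and Online Strategies}

\begin{observation}\label{obs:offline}
Every exchangeable stream has $\OPT\leq n\omega$. For an iid stream $\omega=G$, and for a random permutation $\omega\leq \frac{n}{n-k+1}\,G$.
\end{observation}

\begin{proof}
The payoff at any time is at most the maximum of the at most $k$ values in the buffer. This gives the first claim. Next, $\omega=\int\Pr[\max_{i\leq k}v_i\geq z]\,dz$. With $x=S(z)$, the integrand equals $g(x)$ for an iid stream. For a random permutation, each of the first $k$ items is at least $z$ with conditional probability at most $x'=\min\{1,xn/(n-k+1)\}$, given the earlier items. So the integrand is at most $g(x')$. As $g$ is concave and $g(0)=0$, we have $g(x')\leq \frac n{n-k+1}g(x)$.
\qed\end{proof}

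Given an online algorithm, list the items it sees in the order in which it first sees them, and then append the unseen items in order of arrival. We call the resulting sequence of values $W_1,\ldots,W_n$ the {\em inspection order}.

\begin{observation}\label{obs:order}
For an exchangeable stream and any online algorithm, the inspection order has the same law as the stream.
\end{observation}

\begin{proof}
Condition on the multiset of values and on the random bits of the algorithm. The stream is then a uniformly random ordering of the multiset. The position of $W_i$ in the stream is determined by $W_1,\ldots,W_{i-1}$ and differs from their positions. Hence $W_i$ is a uniform draw from the remaining items.
\qed\end{proof}

Our algorithms meet new items only at $L_0$. There they either let the item go after one step, or {\em follow} it, which means processing it at $L_0,\ldots,L_{k-1}$ for $k$ steps in all and then returning to $L_0$.

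The algorithm Threshold of~\cite{GKKK} follows the values that are at least $T$. To handle repeated values we also allow the variant that follows the values greater than $T$. For $0<r<1$, {\em Threshold at level $r$} is given a number $T$ with
\[
\Pr[X>T]\leq r\leq\Pr[X\geq T],
\]
and one bit naming the better of the two variants. When $\Pr[X\geq T]=r$, our bounds hold for the original variant and the bit is unnecessary.

\subsection{Competitive Analysis for Random Streams: Statement of the Results}

\begin{theorem}\label{thm:main}
For every $k\geq2$ there is a deterministic online algorithm such that, on every exchangeable stream of length $n\geq k$,
\[
\ALG\geq\Bigl(\rho_k-O\Bigl(\frac{k^3\log n}{n}\Bigr)\Bigr)\OPT,
\]
with an absolute implied constant. The algorithm knows only $k$ and uses values only through comparisons. It stores two values and $O(1)$ counters of $O(\log n)$ bits.
\end{theorem}

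\begin{theorem}\label{thm:upper}
Let $k\geq2$ and $\delta>0$. There are a finite set $\mathcal A$ of values and, for each sufficiently large $n$, a set $\mathcal A_n$ of $n$ distinct values with the following property. For all sufficiently large $n$, every online algorithm has $\ALG\leq(\rho_k+\delta)\OPT$, both on the uniform iid stream over $\mathcal A$ and on the random permutation of $\mathcal A_n$. This includes randomized algorithms with unbounded memory that know $n$ and the law of the stream.
\end{theorem}

So $\rho_k$ is the optimal asymptotic ratio in both models, with or without advice. The first values are $\rho_2=4/5$, $\rho_3\approx0.722$ and $\rho_4\approx0.679$, and $\rho_k\to1/2$ as $k\to\infty$. The algorithm of Theorem~\ref{thm:main} is adaptive. If advice is available, the non-adaptive algorithms of~\cite{GKKK} already attain the optimum.

\begin{theorem}\label{thm:threshold}
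On iid streams and random permutations, Threshold at level $p_k$ has $\ALG\geq(\rho_k-o(1))\OPT$, uniformly over the input. In particular, for $k=2$, level $1/4$ gives asymptotic ratio $4/5$.
\end{theorem}

The second competitive bound of~\cite{GKKK} depends on how concentrated the total value is.

\begin{definition}\label{def:dense}
For $0<c\leq1/2$, a stream is {\em $c$-dense} if the top $c$-fraction of its values carries a $(1-c)$-fraction of the mean, that is, if
$\int\min\{S(z),c\}\,dz=(1-c)\int S(z)\,dz$.
\end{definition}

When $X$ is uniform on a list of $t$ values and $ct$ is an integer, this is the definition in~\cite{GKKK}. Rounding is treated in Remark~\ref{rem:round}.

\begin{theorem}\label{thm:dense}
Let $k=2$ and $0<c\leq1/2$. For $c$-dense iid streams, and also for $c$-dense random permutations, the optimal asymptotic competitive ratio of online algorithms that know the law of the stream is
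\[
R(c)=\frac{(2-c)^2}{4+2c-11c^2}.
\]
It is attained by Threshold at level $\frac{y(2-y)}{3+y-2y^2}$, where $y=\frac{3c}{2-c}$.
\end{theorem}

The guarantee in~\cite{GKKK} is $\frac{2-c}{2(1-c)(1+c)^2}$. It is smaller than $R(c)$ for every $c\in(0,1/2]$, because
\[
2(2-c)(1-c)(1+c)^2-(4+2c-11c^2)=c^2(5-2c+2c^2)>0.
\]
The hardest density is $c=2/7$, where $R(c)=4/5$.

\section{Threshold Algorithms}\label{sec:threshold}

We first bound the payoff of Threshold, by one argument for both input models, and then compare it with the offline optimum.

\subsection{Performance of Threshold for Any Buffer Size}

For $0\leq r\leq1$ define
\begin{equation}\label{eq:phi}
\Phi(r)=\frac{\int\bigl(S(z)+(k-1)\min\{S(z),r\}\bigr)\,dz}{1+(k-1)r}.
\end{equation}

\begin{theorem}\label{thm:payoff}
On iid streams and random permutations, Threshold at level $r$ has $\ALG\geq(1-o(1))\,n\,\Phi(r)$, where the $o(1)$ term depends only on $n$ and $k$.
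\end{theorem}

\begin{proof}
Let $r_1=\Pr[X>T]$ and $r_2=\Pr[X\geq T]$. Consider either variant, and let $r'\in\{r_1,r_2\}$ be the probability of the set of values it follows. Put $d_i=k$ if $W_i$ is in this set and $d_i=1$ otherwise. By Observation~\ref{obs:order},
\[
\E d_i=d:=1+(k-1)r',\qquad \E[d_iW_i]=d\,\Phi(r').
\]
The algorithm collects all of $d_iW_i$ whenever $d_1+\cdots+d_{i-1}\leq n-k$.

Let $i\leq(n-n^{2/3})/d$, and condition on $W_i$. Then $d_1,\ldots,d_{i-1}$ are iid, or are sampled without replacement from the other $n-1$ items. Each has mean at most $dn/(n-1)$, so their sum has mean at most $n-n^{2/3}+1$. By~\eqref{eq:hoeffding}, for large $n$ the sum exceeds $n-k$ with probability at most $2\exp(-2(n^{2/3}-k-1)^2/(nk^2))=o(1)$. Summing over $i$ gives $\ALG\geq(1-o(1))n\Phi(r')$.

The function $S$ takes no value strictly between $r_1$ and $r_2$. Hence on $[r_1,r_2]$ the function $\Phi$ is a quotient of affine functions with positive denominator, and is monotone. Therefore $\Phi(r)\leq\max\{\Phi(r_1),\Phi(r_2)\}$.
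\qed\end{proof}

\subsection{Competitive Analysis of Threshold}

Write
\[
g(x)=x+(k-1)u(x).
\]
Informally, $u(x)$ is the rate at which an algorithm must follow items from the top $x$-fraction in order to be competitive on that fraction. The next lemma is proved in Appendix~\ref{app:u}. Part (b) is the slack used in Section~\ref{sec:quota}.

\begin{lemma}\label{lem:u}
Let $x\in[0,1]$.
\begin{itemize}
\item[(a)] $0\leq u(x)\leq\min\{x,p\}$, and $u(1-kp)=p$.
\item[(b)] If $x\geq 11p/12$, then $g(x)\geq1/3$ and $u(x)\leq5x/6$.
\end{itemize}
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:threshold}]
By Lemma~\ref{lem:u}(a), $g(S(z))\leq S(z)+(k-1)\min\{S(z),p\}$ for every $z$. Integrating gives $\Phi(p)\geq\rho G$. Now apply Theorem~\ref{thm:payoff} and Observation~\ref{obs:offline}.
\qed\end{proof}

\section{Exchangeable Streams without Advice}\label{sec:quota}

This section proves Theorem~\ref{thm:main}. Set
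\[
\gamma=\frac p{96},\qquad \tau_a=p+4\gamma,\qquad \tau_b=p-4\gamma,\qquad q=p-8\gamma=\frac{11p}{12}.
\]
Divide time into consecutive {\em epochs} of lengths $N_j=2^{2^j}$, $j=0,1,\ldots$. At the start of an epoch of length $N$, the processor goes to $L_0$, discards its stored values, and runs the following procedure until the epoch or the stream ends.

\begin{center}
\begin{tabular}{lp{13cm}}
\hline
& {\bf Quota Algorithm($N$)}, with $s=\lceil2\gamma^{-2}\rceil\log_2N$\\
\hline
1. & Stay at $L_0$, and repeat until both thresholds $a$ and $b$ are set:\\
& 1a. Store the next value $w$, and compare it with the $s$ values after it.\\
& 1b. For each $e\in\{a,b\}$ not yet set: {\bf if} at least $(\tau_e-2\gamma)s$ of these values are $\geq w$, and at most $(\tau_e+2\gamma)s$ are $>w$, {\bf then} set $e:=w$.\\
2. & Set $H:=0$ and $H':=0$. For the $i$-th item met in this phase, with value $v$:\\
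& 2a. Follow it exactly when at least one of these conditions holds:\\
& \qquad (F1) $v>b$;\qquad (F2) $v\geq b$ and $H'<qi$;\qquad (F3) $v\geq a$ and $H<pi$.\\
& 2b. {\bf If} it is followed, {\bf then} increment $H$, and also increment $H'$ if $v\geq b$.\\
\hline
\end{tabular}
\end{center}

Condition (F1) secures the rare large values, and (F3) keeps the rate of following at $p$. Condition (F2) matters when values repeat: it stops items of value $a$ from crowding out items of value $b$.

At most two values are stored at any time. Since $p^{k-1}=k^{-k}$, all tests involving $p$ can be carried out in integer arithmetic.

\subsection{Performance of Quota in One Epoch}

\begin{theorem}\label{thm:epoch}
There is an absolute constant $\kappa\geq1$ such that, on a random permutation of $m$ items with $k\leq m\leq N$, Quota($N$) has expected payoff at least $(\rho m-\kappa k^3\log_2N)\,\omega$.
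\end{theorem}

In this subsection, $X$, $S$, $G$, $\omega$ and the inspection order $W_1,\ldots,W_m$ refer to this permutation. Note that $1/\gamma=O(k)$ and $s=O(k^2\log N)$.

Let $\good$ be the following event: for every block of $s$ consecutive terms of $W$, and every set $U$ of the form $[z,\infty)$ or $(z,\infty)$, the fraction of the block that lies in $U$ is within $\gamma$ of $\Pr[X\in U]$. There are at most $m$ blocks, and the sets $U$ cut out at most $m$ nonempty sets of items. By Observation~\ref{obs:order} and~\eqref{eq:hoeffding},
\begin{equation}\label{eq:good}
1-\Pr[\good]\leq2m^2e^{-2\gamma^2s}\leq2m^2N^{-4}\leq1/m.
\end{equation}
Let $\sigma\leq m$ be the number of steps spent in Phase~1.

\begin{lemma}\label{lem:learn}
We have $\E\sigma\leq(s+1)/\gamma+1$. Moreover, if $\good$ holds and Phase~1 finishes, then
\begin{itemize}
\item[(a)] $S(b)\geq q$ and $\Pr[X>a]\leq13p/12$;
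\item[(b)] among any $\ell$ consecutive terms of $W$, at least $q\ell-s$ are $\geq b$, at least $p\ell-s$ are $\geq a$, and at most $p\ell+s$ are $>b$.
\end{itemize}
\end{lemma}

\begin{proof}
Call a value $w$ {\em suitable} for $e\in\{a,b\}$ if $\Pr[X\geq w]\geq\tau_e-\gamma$ and $\Pr[X>w]\leq\tau_e+\gamma$. The items that violate the first condition form a fraction at most $\tau_e-\gamma$. Those that violate the second form a fraction at most $1-\tau_e-\gamma$. So a fraction at least $2\gamma$ of the items is suitable for $e$.

On $\good$, a suitable candidate passes the test for $e$. The candidates occupy the fixed positions $1,s+2,2s+3,\ldots$, so they are a sample without replacement. It follows that
\[
\Pr[\sigma>j(s+1)\text{ and }\good]\leq2(1-2\gamma)^j\qquad(j\geq0).
\]
Summing over $j$ gives $\E[\sigma\mathbf 1_{\good}]\leq(s+1)/\gamma$. By~\eqref{eq:good}, the complement of $\good$ adds at most $1$.

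Now suppose that $\good$ holds and that $w$ passes the test for $e$. Then $\Pr[X\geq w]\geq\tau_e-3\gamma$ and $\Pr[X>w]\leq\tau_e+3\gamma$, which gives (a). Also, every block of $s$ terms has at least $(\tau_e-4\gamma)s$ terms $\geq w$ and at most $(\tau_e+4\gamma)s$ terms $>w$. Splitting $\ell$ terms into such blocks and a remainder shorter than $s$ gives (b).
\qed\end{proof}

Apply the rules of Phase~2 to the whole sequence $W_{\sigma+1},\ldots,W_m$, ignoring the time limit. The actual run agrees with this one for as long as time remains. Let $H_i$ and $H'_i$ be the counters after $i$ items, and put $\Delta=2s+2$.

\begin{lemma}\label{lem:counters}
If $\good$ holds and Phase~1 finishes, then for $0\leq i\leq m-\sigma$,
\[
H'_i\geq qi-s\qquad\text{and}\qquad pi-s\leq H_i\leq pi+\Delta .
\]
\end{lemma}

\begin{proof}
Let $j\leq i$ be the last index with $H'_j\geq qj$; the index $0$ qualifies. For $j<t\leq i$ we have $H'_{t-1}\leq H'_t<qt$, so by (F2) item $t$ is followed if its value is at least $b$. Lemma~\ref{lem:learn}(b) gives $H'_i\geq qj+q(i-j)-s$. The same argument with (F3) gives $H_i\geq pi-s$.

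For the upper bound, let $j\leq i$ now be the last index at which (F3) holds, or $0$ if there is none. Then $H_j\leq pj+1$. Let $j'$ be the last index in $(j,i]$ at which (F2) holds, or $j$ if there is none. Every item followed in $(j,j']$ has value at least $b$. So if $j'>j$, then
\[
H_{j'}-H_j=H'_{j'}-H'_j\leq(qj'+1)-(qj-s)\leq p(j'-j)+s+1,
\]
and the resulting bound is trivial if $j'=j$. Every item followed in $(j',i]$ has value greater than $b$, so $H_i-H_{j'}\leq p(i-j')+s$. Adding the three bounds completes the proof.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:epoch}]
Let $M=\lfloor\rho(m-k\Delta)\rfloor\leq m$. If $M<1$, then $m=O(k^3\log N)$ and the claim is trivial for large enough $\kappa$. So assume $M\geq1$.

On $\good$, the items $W_1,\ldots,W_M$ are processed in full before time runs out. This is clear if $\sigma\geq M$. Otherwise, by Lemma~\ref{lem:counters}, the time they need is
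\[
M+(k-1)H_{M-\sigma}\leq M/\rho+k\Delta\leq m .
\]

Fix $z>0$ and let $x=S(z)$. Call an item {\em high} if its value is at least $z$, so that there are exactly $xm$ high items. We use four random variables:
\begin{itemize}
\item $Y$, the number of steps that the processor spends on high items;
\item $C$, the number of high items among $W_1,\ldots,W_M$;
\item $C_0$, the number of high items among $W_1,\ldots,W_\sigma$;
\item $F$, the number of followed high items among $W_1,\ldots,W_M$.
\end{itemize}
On $\good$ we have $Y\geq C+(k-1)F$. We claim that on $\good$ also
\begin{equation}\label{eq:F}
F\geq
\begin{cases}
C-C_0 & \text{if }x<q,\\
u(x)(M-\sigma)-s & \text{if }x\geq q.
\end{cases}
\end{equation}
If $\sigma\geq M$, the right-hand side is at most $0$. If $\sigma<M$, there are three cases. In the last two we have $z\leq b$, and hence $x\geq S(b)\geq q$.
\begin{description}
\item[Case $z>b$:] By (F1), $F=C-C_0$, which settles $x<q$. Suppose $x\geq q$. Splitting into blocks gives $C-C_0\geq(x-\gamma)(M-\sigma)-s$. Moreover $x-\gamma\geq5x/6\geq u(x)$, by $\gamma\leq q/6$ and Lemma~\ref{lem:u}(b).
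\item[Case $z\leq\min\{a,b\}$:] Every followed item is high, so $F=H_{M-\sigma}\geq p(M-\sigma)-s$. By Lemma~\ref{lem:u}(a), $p\geq u(x)$.
\item[Case $a<z\leq b$:] Here $F\geq H'_{M-\sigma}\geq q(M-\sigma)-s$. Also $x\leq\Pr[X>a]\leq13p/12$, so Lemma~\ref{lem:u}(b) gives $u(x)\leq65p/72<q$.
\end{description}
This proves~\eqref{eq:F}.

Next we take expectations. All errors must be proportional to $g(x)$, even when there is only one high item. Since $\E C=xM$ and $C\leq xm$, inequality~\eqref{eq:good} gives
\[
\E[C\mathbf 1_{\good}]\geq x(M-1),\qquad\text{and also}\qquad M\,\Pr[\good]\geq M-1 .
\]
Write $C_0=\sum_{i\leq m}\mathbf 1[\sigma\geq i]\,\mathbf 1[W_i\geq z]$. The event $\sigma\geq i$ is determined by $W_1,\ldots,W_{i-1}$. For $i\leq m/2$, the item $W_i$ is high with conditional probability at most $2x$, so these terms contribute at most $2x\E\sigma$. The remaining terms add up to at most $xm\,\mathbf 1[\sigma>m/2]\leq2x\sigma$. Hence $\E C_0\leq4x\E\sigma$.

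Together with~\eqref{eq:F}, these estimates give
\[
\E Y\geq
\begin{cases}
kx\,(M-1-4\E\sigma)&\text{if }x<q,\\
g(x)(M-1-\E\sigma)-ks&\text{if }x\geq q.
\end{cases}
\]
By Lemma~\ref{lem:u}, $kx\geq g(x)$ in the first case and $g(x)\geq1/3$ in the second. Since $Y\geq0$, in both cases
\[
\E Y\geq Kg(x),\qquad\text{where } K=\max\{0,\ M-1-4\E\sigma-3ks\}.
\]
The number $K$ does not depend on $z$. It is at most $m$, and by Lemma~\ref{lem:learn} it is at least $\rho m-O(k^3\log N)$.

The payoff is the integral of $Y$ over $z$, so its expectation is at least $KG$. By Observation~\ref{obs:offline}, $KG\geq K(1-k/m)\,\omega\geq(K-k)\,\omega$.
\qed\end{proof}

\subsection{Competitive Analysis of Quota}

\begin{proof}[of Theorem~\ref{thm:main}]
Suppose that the stream meets epochs $0,\ldots,J$, and that $m_j\leq N_j$ items arrive in epoch $j$. Let $\omega$ refer to the whole stream. We claim that the expected payoff in epoch $j$ is at least $(\rho m_j-\kappa k^3\log_2N_j)\,\omega$.

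If $m_j<k$, this bound is at most $0$. Otherwise, condition on the multiset of values arriving in the epoch. By exchangeability they arrive in uniformly random order, and the run of the algorithm in the epoch depends on nothing else. So Theorem~\ref{thm:epoch} applies, with $\omega$ replaced by the conditional expectation of the maximum of the first $k$ values of the epoch. The mean of this conditional expectation is $\omega$, again by exchangeability. The claim follows.

If $J\geq1$, then $N_J=N_{J-1}^2\leq n^2$, and $N_J\leq n^2$ holds for $J=0$ too. Thus the counters have $O(\log n)$ bits, and $\sum_{j\leq J}\log_2N_j\leq2\log_2N_J\leq4\log_2n$. Therefore
\[
\ALG\geq(\rho n-4\kappa k^3\log_2n)\,\omega .
\]
The theorem follows from $\OPT\leq n\omega$ and $\ALG\geq0$.
\qed\end{proof}

\section{Upper Bounds for All Online Algorithms}\label{sec:upper}

Fix $0<\varepsilon<y<1$ and let $B=1+\frac{1-y}{k\varepsilon}$. Let $\mathcal D(y,\varepsilon)$ be the distribution that gives the values $0$, $1$, $B$ the probabilities $1-y$, $y-\varepsilon$, $\varepsilon$. A {\em $(y,\varepsilon)$-family} consists of an iid stream or a random permutation of length $n$, for each large $n$, with values in $\{0,1,B_n\}$. We require that $B_n\to B$, and that the probabilities of the three values converge to those of $\mathcal D(y,\varepsilon)$.

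\subsection{Performance of Online and Offline Algorithms on the Hard Streams}

Let $\varphi(v)=\max\{v-1,\ k(v-1)\}$. The value $B$ is chosen so that, under $\mathcal D(y,\varepsilon)$,
\begin{equation}\label{eq:zero}
\E\varphi(X)=-(1-y)+k\varepsilon(B-1)=0 .
\end{equation}

\begin{lemma}\label{lem:online}
On an iid stream or a random permutation with values in $[0,\Lambda]$, every online algorithm satisfies
\[
\ALG\leq n+n\max\{0,\E\varphi(X)\}+k\Lambda\bigl(\sqrt{n\ln n}+2\bigr).
\]
\end{lemma}

\begin{proof}
Subtract $1$ from the payoff of every step. An item of value $v$ that is seen at all is processed between $1$ and $k$ times, so it now contributes at most $\varphi(v)$. Steps at empty locations contribute $-1$. The items seen form a prefix of the inspection order, and hence
\[
\ALG-n\leq\E\max_{i\leq n}\sum_{j\leq i}\varphi(W_j).
\]
The summands lie in an interval of length at most $k\Lambda$. By Observation~\ref{obs:order}, \eqref{eq:hoeffding} and a union bound, with probability at least $1-2/n$ every partial sum is within $k\Lambda\sqrt{n\ln n}$ of its mean. The deviation never exceeds $nk\Lambda$, and every mean is at most $n\max\{0,\E\varphi(X)\}$.
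\qed\end{proof}

An offline processor with restricted moves cannot always collect the largest value in the buffer. On the hard streams it comes close.

\begin{lemma}\label{lem:offline}
Every $(y,\varepsilon)$-family has $\OPT\geq(V(y,\varepsilon)-o(1))\,n$, where
\[
V(y,\varepsilon)=g(y)+(B-1)g(\varepsilon)-2k\varepsilon .
\]
Moreover, $V(y,\varepsilon)\to1+(k-1)u(y)$ as $\varepsilon\to0$.
\end{lemma}

\begin{proof}
Let the offline processor go to $L_0$ whenever its current item leaves the buffer, or the arriving item is at least as valuable as its current item. Otherwise it stays on its current item. Only the two basic moves are used.

Take $n$ large enough that $B_n>1$, and fix $t\geq2k-1$. Let $j$ be the last index at which the maximum of $v_{t-k+1},\ldots,v_t$ is attained. If the processor takes item $j$ on arrival, it is still on that item at time $t$. It can fail to take item $j$ only if one of the preceding $k-1$ items is strictly more valuable.

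Such a failure is impossible if $v_j=B_n$, and costs nothing if $v_j=0$. If $v_j=1$, it costs at most $1$, and it requires a value $B_n$ among $v_{t-2k+2},\ldots,v_t$. So the expected payoff at time $t$ is at least $\omega-2k\varepsilon-o(1)$.

The joint law of $v_1,\ldots,v_k$ converges to that of $k$ independent draws from $\mathcal D(y,\varepsilon)$, and the values are bounded. Thus $\omega\to g(y)+(B-1)g(\varepsilon)$, which proves the first claim. Finally, $g(\varepsilon)/(k\varepsilon)\to1$ as $\varepsilon\to0$, so $V(y,\varepsilon)\to g(y)+1-y=1+(k-1)u(y)$.
\qed\end{proof}

\subsection{Competitive Analysis on the Hard Streams}

\begin{proof}[of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:u}(a), $1+(k-1)u(y)=1/\rho$ at $y=1-kp$. By continuity and Lemma~\ref{lem:offline}, we can choose rationals $0<\varepsilon<y<1$ and a number $\eta>0$ such that
\[
0<\frac{1+k\eta}{V(y,\varepsilon)}<\rho+\delta .
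\]
For the iid model, write $\mathcal D(y,\varepsilon)$ as the uniform distribution on a finite list with repetitions. For the permutation model, take a list of $n$ entries in which $\lceil\varepsilon n\rceil$ equal $B$, another $\lceil yn\rceil-\lceil\varepsilon n\rceil$ equal $1$, and the rest equal $0$. Both choices give $(y,\varepsilon)$-families.

Raise each entry of each list by at most $\eta$ so that its entries become distinct. This defines $\mathcal A$ and $\mathcal A_n$. Raising values cannot decrease $\OPT$, so $\OPT\geq(V(y,\varepsilon)-o(1))n$. Since $\varphi$ is $k$-Lipschitz, \eqref{eq:zero} gives $\E\varphi(X)\leq k\eta+o(1)$. By Lemma~\ref{lem:online}, $\ALG\leq(1+k\eta+o(1))n$, uniformly over online algorithms.
\qed\end{proof}

\section{Dense Input Streams}\label{sec:dense}

In this section $k=2$, so that $g(x)=2x-x^2$. Given $0<c\leq1/2$, set
\[
y=\frac{3c}{2-c},\qquad \alpha=\frac{3+y-2y^2}{3},\qquad r=\frac{y(2-y)}{3\alpha},\qquad \theta=\frac{2(\alpha-1)}{c}.
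\]
Then $c<y\leq1$, and substitution gives
\begin{equation}\label{eq:R}
\alpha(1+r)=1+y-y^2=1/R(c).
\end{equation}
We replace Lemma~\ref{lem:u}(a) by an inequality with an extra term, which integrates to zero on $c$-dense streams. It is proved in Appendix~\ref{app:dense}.

\begin{lemma}\label{lem:dense}
We have $0<r\leq c$, and for all $x\in[0,1]$,
\[
2x-x^2\leq\alpha\bigl(x+\min\{x,r\}\bigr)+\theta\bigl((1-c)x-\min\{x,c\}\bigr).
\]
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:dense}]
Put $x=S(z)$ in Lemma~\ref{lem:dense} and integrate. The last term vanishes by Definition~\ref{def:dense}, so $G\leq\alpha(1+r)\Phi(r)=\Phi(r)/R(c)$. By Theorem~\ref{thm:payoff} and Observation~\ref{obs:offline}, Threshold at level $r$ has ratio at least $R(c)-o(1)$.

The upper bound is trivial for $c=1/2$, where $R(c)=1$. Let $c<1/2$, so that $y<1$, and take $0<\varepsilon<c$. Consider any distribution on three values $0$, $1$ and $1+\beta/\varepsilon'$, where $\beta>0$, with probabilities $1-y'$, $y'-\varepsilon'$ and $\varepsilon'$, where $0<\varepsilon'\leq c\leq y'$. It is $c$-dense exactly when $c+\beta=(1-c)(y'+\beta)$, that is, when
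\begin{equation}\label{eq:beta}
\beta=\frac{(1-c)y'-c}{c}.
\end{equation}
For $y'=y$ the right-hand side equals $(1-y)/2$. Hence the iid stream with distribution $\mathcal D(y,\varepsilon)$ is $c$-dense. For permutations, take $y'=\lceil yn\rceil/n$ and $\varepsilon'=\lceil\varepsilon n\rceil/n$, and define $\beta$ by~\eqref{eq:beta}. For large $n$ this is a $(y,\varepsilon)$-family of $c$-dense permutations.

In both models, \eqref{eq:zero} and Lemmas~\ref{lem:online} and~\ref{lem:offline} bound the asymptotic ratio by $1/V(y,\varepsilon)$ for all small $\varepsilon$. As $\varepsilon\to0$ this tends to $1/(1+y-y^2)$, which is $R(c)$ by~\eqref{eq:R}.
\qed\end{proof}

\begin{remark}\label{rem:round}
For a list of $t$ values, the definition in~\cite{GKKK} reads $\int\min\{S,c'\}=(1-c)\int S$, with $c'=\lfloor ct\rfloor/t$. We have $\min\{S,c'\}\leq\min\{S,c\}\leq(c/c')\min\{S,c'\}$ and $\int S\leq G$. So for fixed $c$, the last term of Lemma~\ref{lem:dense} integrates to $O(G/t)$ in absolute value. Under that definition the guarantee is therefore $R(c)-O(1/t)-o(1)$.
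\end{remark}

\section{Open Problems}

Our algorithms rely on returning to $L_0$ in one step. For $k\geq3$ they do not apply to the local jump model suggested in~\cite{GKKK}, and we do not know the optimal ratio there. We have also not treated the two other variants raised in~\cite{GKKK}, in which payoffs depend on the location, or the processor sees the item it is about to miss.

For fixed $k$, Theorem~\ref{thm:main} falls short of $\rho_k$ by $O(\log n/n)$. Can an algorithm without advice reduce this to $O(1/n)$? Can it reach $\rho_k$ while storing only one value?

\appendix

\section{Proofs Deferred from Sections~\ref{sec:threshold} and~\ref{sec:dense}}

\subsection{Proof of Lemma~\ref{lem:u}}\label{app:u}

Summing a geometric series gives
\begin{equation}\label{eq:geo}
u(x)=\frac{x}{k-1}\sum_{j=1}^{k-1}(1-x)^j,
\end{equation}
so $0\leq u(x)\leq x$. The concave function $(k-1)u(x)=(1-x)-(1-x)^k$ is largest where $(1-x)^{k-1}=1/k$, that is, where $1-x=kp$. Its value there is $kp-p$. This proves (a).

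If $x\geq11p/12$, then $kx\geq11/24$, and so $(1-x)^k\leq e^{-11/24}<2/3$. Thus $g(x)\geq1/3$. For $1\leq j\leq k-1$, the inequality $(1-(1-x)^j)(1-(1-x)^{k-j})\geq0$ gives
\[
(1-x)^j+(1-x)^{k-j}\leq1+(1-x)^k\leq5/3 .
\]
Averaging over $j$ and using~\eqref{eq:geo} yields $u(x)\leq5x/6$. This proves (b).
\qed

\subsection{Proof of Lemma~\ref{lem:dense}}\label{app:dense}

Since $0<y\leq1$, both $\alpha$ and $r$ are positive. We have $c=2y/(3+y)$. So $r\leq c$ is equivalent to $(2-y)(3+y)\leq2(3+y-2y^2)$, which simplifies to $y^2\leq y$.

Next, $\theta=(1-2y)(3+y)/3$, and therefore
\[
\theta c=2\alpha-2,\qquad \alpha=2y+\theta,\qquad \alpha r=y^2+\theta c .
\]
By these identities, the right-hand side of the claimed inequality minus its left-hand side equals
\[
\begin{cases}
x^2&\text{if }0\leq x\leq r,\\
x^2-\alpha x+\alpha r=(x-y)^2+\theta(c-x)&\text{if }r\leq x\leq c,\\
(x-y)^2&\text{if }c\leq x\leq1.
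\end{cases}
\]
Only the middle range needs an argument. If $y\leq1/2$, then $\theta\geq0$, and the second form of the expression is nonnegative. If $y\geq1/2$, then $\alpha\leq1$ and $\alpha r=y(2-y)/3\geq1/4$, so the first form is at least $x^2-x+1/4\geq0$.
\qed

\end{document}
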